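# Sharp parameter conditions for a multi-step method for triple hierarchical variational inequalities in uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the regularized multi-step method of Ceng, Pang and Wen from Hilbert spaces to accretive problems in a uniformly convex and uniformly smooth Banach space $X$. Assume a Hölder error bound with exponent $\theta\ge1$ and basic conditions on the parameters. We prove strong convergence when the two hierarchical weights satisfy $\Psi(\epsilon_n)=o(\delta_n)$, where $\Psi$ is built from the moduli of convexity and of smoothness of $X$. Neither boundedness of the iterates nor a decay rate for their residuals is assumed. For regularly decreasing weights, $\Psi(\epsilon_n)=O(\delta_n)$ is necessary for convergence in all closed subspaces of $\ell_2(X)$. In $L^p$ of dimension at least three, $1<p<\infty$, we obtain a necessary and sufficient condition for nonincreasing $\epsilon_n$. Its exponent is $(p-1)/(2\theta-1)$ for $p\le2$ and $1/(1+p(\theta-1))$ for $p\ge2$. Finally, for any fixed $\theta>1$, the Hilbert space condition suffices in all closed subspaces of $\ell_2(X)$ if and only if $X$ is both 2-uniformly convex and 2-uniformly smooth.

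**MSC:** 47H06; 47H09; 47J25; 46B20

**Keywords:** triple hierarchical variational inequalities; accretive operators; error bounds; modulus of convexity; modulus of smoothness; strong convergence

## 1 Introduction

Three kinds of problems are combined in this paper:

- Variational inequalities.
- Variational inclusions.
- Fixed point problems.

Let $X$ be a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$. All spaces have dimension at least two.

### Variational inequality problem

For $K\subset X$ and $B:X\to X$, put, as in [2],
$$\mathrm{VI}(K,B)=\{x\in K:\langle Bx,J(z-x)\rangle\ge0,\ \forall z\in K\}.$$
The mapping $B$ is accretive if $\langle Bx-By,J(x-y)\rangle\ge0$ for all $x,y$. It is $\nu$-strongly accretive, $\nu>0$, if $B-\nu I$ is accretive.

### Variational inclusion problem

Here one seeks $x$ with $0\in Bx+Rx$, where $R$ is a set-valued $m$-accretive operator with resolvents $J_{R,\lambda}=(I+\lambda R)^{-1}$. We write $\mathrm I(B,R)$ for the solution set. In Hilbert spaces this includes the equilibrium and split feasibility problems of [1]; see Remark 3.1.

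### Fixed point problem

We call $T:X\to X$ a $\xi$-strict pseudocontraction, $0\le\xi<1$, if $\xi I+(1-\xi)T$ is nonexpansive. In Hilbert spaces this is the usual notion. The fixed point set is denoted by $\operatorname{Fix}(T)$.

Ceng, Pang and Wen [1], extending [3], studied the following problem.

**Problem 1.1** In a Hilbert space, let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, $S$ nonexpansive and $V$ a contraction. Let $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$. Let $\Omega$ consist of the fixed points of a strict pseudocontraction $T$ that also solve a split feasibility problem and finitely many generalized mixed equilibrium problems and inclusions. Find a point of $\mathrm{VI}(\mathrm{VI}(\Omega,\mu F-\gamma S),\mu F-\gamma V)$.

Their method is the Hilbert space case of (3.1) below. The strong convergence in [1, Theorem 3.1] requires slow variation of the parameters, together with
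$$\|x_n-Tx_n\|\ge\bar k\,d(x_n,\Omega)^\theta,\quad \epsilon_n^{1/\theta}=o(\delta_n),\quad \sup_n\|Sx_n\|<\infty,\quad \|x_n-y_n\|+\alpha_n=o(\epsilon_n^2).\tag{1.1}$$
Under these hypotheses the solution is necessarily a zero of $\mu F-\gamma S$ (Remark 3.2).

Hierarchical viscosity methods go back to Moudafi and Maingé [4]. Marino and Xu [5] used a Hölder error bound for an explicit scheme. More recently, Shafiei, Kungurtsev and Marecek [6] obtained convergence and rates for three levels in $\mathbb R^n$ under error bounds. For two monotone levels in Hilbert spaces, gap estimates are proved in [7, 8], and [8] gives weak convergence of averages under a summability condition. We know of no published result that determines the admissible weights for the multi-step iteration in $L^p$.

Our setting is as follows.

**Problem 1.2** Assume that

(i) $F,S,V:X\to X$ are Lipschitzian, $\mu,\gamma>0$, $G:=\mu F-\gamma S$ is accretive, and $U:=\mu F-\gamma V$ is $\nu$-strongly accretive;

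(ii) for $1\le i\le M$, $R_i$ is $m$-accretive, $B_i:X\to X$, and $I-b_iB_i$ is nonexpansive for some $b_i>0$;

(iii) $T:X\to X$ is a $\xi$-strict pseudocontraction;

(iv) $\Xi:=\mathrm{VI}(\Omega,G)\neq\emptyset$, where $\Omega:=\operatorname{Fix}(T)\cap\bigcap_{i=1}^M\mathrm I(B_i,R_i)$.

Find $x^*\in\mathrm{VI}(\Xi,U)$.

Write $d(x)=d(x,\Omega)$ and
$$\operatorname{res}(x)=\|x-Tx\|+\sum_{i=1}^M\|x-J_{R_i,1}(x-B_ix)\|.$$
For $\theta\ge1$, call the problem *$\theta$-regular* if, for some $\bar k>0$ and all $x\in X$,
$$\operatorname{res}(x)\ge\bar k\min\{d(x),d(x)^\theta\}.\tag{1.2}$$
With $\delta_X$ and $\rho_X$ the moduli of convexity and smoothness, define for small $\epsilon>0$
$$\Psi(\epsilon)=\frac{\rho_X(\ell)}{\ell},\qquad\text{where }\ell=\ell(\epsilon)\text{ solves }\ \ell\,\delta_X(\ell^{\theta-1})=\epsilon.\tag{1.3}$$

For $\theta$-regular problems, under the basic conditions (D1)-(D3) of Section 3, we prove the following.

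- The method converges strongly if $\Psi(\epsilon_n)=o(\delta_n)$, or if this holds in an averaged sense (Theorem 3.1).
- In $L^p$ of dimension at least three, with $\epsilon_n$ nonincreasing, the averaged condition is also necessary for convergence on all such problems (Theorem 3.2).
- For every $X$ and regularly decreasing weights, if $\Psi(\epsilon_n)/\delta_n$ is unbounded, then the method fails on a problem in a closed subspace of $\ell_2(X)$ (Theorem 3.3). The moduli of $\ell_2(X)$ are equivalent to those of $X$.
- If, for one $\theta>1$, the Hilbert space condition suffices in all closed subspaces of $\ell_2(X)$, then $X$ is isomorphic to a Hilbert space (Corollary 3.1).

The two moduli play different roles. Convexity controls how far the successive constraint steps can cancel each other, and so determines the distance $\ell$ from $\Omega$ at which the iterates may remain. Smoothness controls the drift along $\Omega$ that this distance produces.

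## 2 Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. Recall that
$$\delta_X(t)=\inf\Big\{1-\tfrac12\|x+y\|:\|x\|=\|y\|=1,\ \|x-y\|\ge t\Big\},$$
$$\rho_X(t)=\sup\Big\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\|x\|=\|y\|=1\Big\}.$$
We use the following standard facts; see [9, Section 1.e] and [10, 11].

**Proposition 2.1**

(a) *$\delta_X$ is positive, nondecreasing and continuous on $(0,2)$, and $\delta_X(t)\le t^2/4$. If $\|x\|,\|y\|\le D$ and $0\le t\le1$, then*
$$\|(1-t)x+ty\|\le D\big(1-2\min\{t,1-t\}\,\delta_X(\|x-y\|/D)\big).\tag{2.1}$$

(b) *$\rho_X$ is convex and 1-Lipschitzian, $\rho_X(t)\ge\sqrt{1+t^2}-1$, and $\rho_X(\lambda t)\le C\lambda^2\rho_X(t)$ for $\lambda\ge1$.*

(c) *$\rho_{\ell_2(X)}(t)\le C\rho_X(t)$ and $\delta_{\ell_2(X)}(t)\ge c\,\delta_X(ct)$.*

(d) *If $X=L^p$, $1<p<\infty$, then $\rho_X(t)\le Ct^q$ and $\delta_X(t)\ge ct^r$, where $q=\min\{p,2\}$ and $r=\max\{p,2\}$.*

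Thus (1.3) defines $\ell(\epsilon)\in(0,1]$ for $\epsilon\le\delta_X(1)$. For larger $\epsilon$ we put $\ell(\epsilon)=1$. Both $\ell$ and $\Psi$ are nondecreasing and tend to zero with $\epsilon$. For $\lambda\ge1$ we have $\ell(\lambda\epsilon)\le\lambda\ell(\epsilon)$, and hence $\Psi(\lambda\epsilon)\le C\lambda\Psi(\epsilon)$.

Put
$$\chi(t)=t^2+\rho_X(t),\qquad\omega(t)=\chi(t)/t,\qquad\omega(0)=0.$$
Then $\chi$ is convex, $\omega$ is nondecreasing, $\omega(t)\ge t$, and $\omega(t)\to0$ as $t\to0$. Moreover,
$$\omega(\lambda t)\le C\lambda\omega(t)\quad(\lambda\ge1),\qquad\omega(t)\le C\rho_X(t)/t\quad(0<t\le1).\tag{2.2}$$

The next estimates are classical. We prove them in the form needed here.

**Lemma 2.1** *If $\|x\|,\|y\|,\|h\|\le P$, then*
$$\|Jx-Jy\|\le CP\,\omega(\|x-y\|/P),\qquad\|x+h\|^2\le\|x\|^2+2\langle h,Jx\rangle+CP^2\chi(\|h\|/P).$$

*Proof* For a unit vector $x$, the definition of $\rho_X$ gives $\|x+h\|\le1+\langle h,Jx\rangle+2\rho_X(\|h\|)$. If also $\|y\|=1$ and $\|h\|=\|x-y\|=t$, then
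$$\langle h,Jy\rangle\le\|y+h\|-1\le\langle h,Jx\rangle+2\rho_X(2t).$$
Hence $\|Jx-Jy\|\le C\omega(t)$. For $\|x\|\ge\|y\|$, normalization gives $\|Jx-Jy\|\le C\|x\|\,\omega(\|x-y\|/\|x\|)$, and (2.2) yields the first claim. The second follows from $\|x+h\|^2\le\|x\|^2+2\langle h,J(x+h)\rangle$. □

**Lemma 2.2** (Reich [12]) *Let $W:X\to X$ be nonexpansive with $\operatorname{Fix}(W)\ne\emptyset$. For $u\in X$, the solution of $w_t=tu+(1-t)Ww_t$ converges strongly as $t\downarrow0$. Its limit $Qu$ is the unique point of $\operatorname{Fix}(W)$ with $\langle u-Qu,J(z-Qu)\rangle\le0$ for all $z\in\operatorname{Fix}(W)$. The retraction $Q$ is nonexpansive.*

**Lemma 2.3** *Suppose that $\Omega$ is the fixed point set of a nonexpansive self-mapping of $X$. Then Problem 1.2 has a unique solution $x^*$. There are $z_t\in\Omega$, $0<t<1$, such that $z_t\to x^*$ as $t\downarrow0$ and*
$$\langle Gz_t+t(Ux^*+z_t-x^*),J(z-z_t)\rangle\ge0,\quad\forall z\in\Omega.\tag{2.3}$$

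*Proof* Let $B$ be Lipschitzian and strongly accretive. By Lemma 2.1, $I-\lambda B$ is a contraction for small $\lambda>0$. So, in the setting of Lemma 2.2, $\mathrm{VI}(\operatorname{Fix}(W),B)=\operatorname{Fix}(Q(I-\lambda B))$ is a singleton.

Let $\mathcal Ru$ be the point of $\mathrm{VI}(\Omega,G+I-u)$. Adding the inequalities for $u$ and $u'$ shows that $\mathcal R$ is nonexpansive. Also $\operatorname{Fix}(\mathcal R)=\Xi$, so $x^*$ exists and is unique.

Apply Lemma 2.2 to $\mathcal R$ and $u=x^*-Ux^*$. Then $w_t\to x^*$ and $z_t:=\mathcal Rw_t\to x^*$. Since $z_t-w_t=t(z_t-u)$, the inequality defining $\mathcal Rw_t$ is (2.3). □

**Definition 2.1** Let $\tau_n\in(0,1)$, $\tau_n\to0$ and $\sum\tau_n=\infty$. A nonnegative sequence $\{u_n\}$ is *negligible* if for every $\eta>0$ there is $n_0$ such that
$$\sum_{j=l}^nu_j\le\eta\Big(1+\sum_{j=l}^n\tau_j\Big),\quad\forall n\ge l\ge n_0.$$

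Summable sequences, sequences that are $o(\tau_n)$, and finite sums of negligible sequences are negligible. Every negligible sequence tends to zero. The following is a variant of a lemma of Xu [13].

**Lemma 2.4** *Let $a_n\ge0$, $b\ge0$, $c>0$, and let $\{u_n\}$ be negligible. If*
$$a_{n+1}\le(1-c\tau_n)a_n+c\tau_nb+u_n(1+a_n)$$
*for large $n$, then $\limsup a_n\le b$.*

*Proof* Fix $\eta\in(0,c)$ and a corresponding $n_0$. Put
$$v_n=\max_{n_0\le l\le n}\sum_{j=l}^{n-1}(u_j-\eta\tau_j)\in[0,\eta].$$
Then $u_n\le\eta\tau_n+v_{n+1}-v_n$. Since $1+a_{n+1}\le e^{u_n-c\tau_n}(1+a_n)+c\tau_n(1+b)$, the numbers $\tilde a_n=(1+a_n)e^{-v_n}$ satisfy
$$\tilde a_{n+1}\le e^{-(c-\eta)\tau_n}\tilde a_n+c\tau_n(1+b).$$
As $\tau_n\to0$ and $\sum\tau_n=\infty$, we get $\limsup\tilde a_n\le c(1+b)/(c-\eta)$. Use $1+a_n\le e^\eta\tilde a_n$ and let $\eta\to0$. □

The last two lemmas are needed only for the necessity results.

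**Lemma 2.5** *There is $c>0$ such that, for all $t,b\in(0,1]$, there are unit vectors $e,v,e',v'\in X$ with $\langle v,Je\rangle=\langle v',Je'\rangle=0$ and*
$$\|e+tv\|\ge1+c\rho_X(t),\qquad\|e'+(b/64)v'\|\le1+\delta_X(b).$$

*Proof* Put $t'=t/4$ and choose unit vectors $e,y$ with $\|e+t'y\|+\|e-t'y\|\ge2+\rho_X(t')$. Write $y=\lambda e+\lambda'v$, where $v$ is a unit vector in the kernel of $Je$, $|\lambda|\le1$ and $0\le\lambda'\le2$. By convexity,
$$\|e\pm t'y\|\le(1\pm t'\lambda)\max\{\|e+tv\|,\|e-tv\|\}.$$
Add these two inequalities, change the sign of $v$ if necessary, and use Proposition 2.1(b). This gives the first estimate.

Put $b'=b/4$ and choose unit vectors $f,f'$ with $\|f-f'\|\ge b'$ and $\|f+f'\|\ge2-4\delta_X(b')$. Let $e'=(f+f')/\|f+f'\|$. We may assume that $\|f-e'\|\ge b'/2$. Write $f=(1-A)e'+mv'$, where $m\ge0$ and $v'$ is a unit vector in the kernel of $Je'$. Then
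$$0\le A\le4\delta_X(b')\le b'/4,\qquad m\ge b'/2-A\ge b/16,\qquad\|e'+mv'\|\le1+A.$$
By convexity, $\|e'+(b/64)v'\|\le1+A/4\le1+\delta_X(b)$. □

For $1<p<\infty$, put $\Phi(s,h)=\frac12(|s+h|^p+|s-h|^p)$ and norm $\mathbb R^3$ by
$$\|(s,h,k)\|^p=\begin{cases}|s|^p+\Phi(h,k),&p\le2,\\ \Phi(s,h)+|k|^p,&p>2.\end{cases}\tag{2.4}$$
This space is isometric to $\ell_p^3$. Its norm depends only on $|s|,|h|,|k|$, and is therefore nondecreasing in each of them. The coordinate vectors have norm one.

**Lemma 2.6** *Let $q=\min\{p,2\}$ and $r=\max\{p,2\}$. There is $c>0$ such that, for the norm (2.4) and $A,w\in(0,\frac12]$,*

(a) *$\|(s,(1-A)h,mh)\|\le\|(s,h,0)\|$ if $|m|^r\le cA$;*

(b) *$\|((1-w)s+uh,(1-A)h,0)\|\le\|(s,h,0)\|$ if $|u|^q\le cAw^{q-1}$.*

*Proof* Let $p\le2$. Part (a) follows from $\Phi(h,k)\le(h^2+k^2)^{p/2}$. Part (b) follows from $(1-A)^p\le1-A$ and the convexity estimate
$$|(1-w)s+uh|^p\le|s|^p+w^{1-p}|uh|^p.$$

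Let $p>2$. Then $\nabla\Phi(s,h)=(\Lambda_1s,\Lambda_2h)$, where
$$\Lambda_1(s,h)=\Lambda_2(h,s)=\frac{p(p-1)}2\int_{-1}^1|h+ts|^{p-2}\,dt.$$
By homogeneity, both $\Lambda_i$ are comparable to $(|s|+|h|)^{p-2}$. Convexity gives $\Phi(s,h)-\Phi(s,(1-A)h)\ge cA|h|^p$, which proves (a).

For (b), put $s'=(1-w)s+uh$ and $h'=(1-A)h$. With $\Lambda_i$ evaluated at $(s',h')$,
$$\Phi(s,h)-\Phi(s',h')\ge\Lambda_1\frac{s'(ws'-uh)}{1-w}+\Lambda_2A(1-A)h^2\ge\Big(\frac{\Lambda_2A}2-\frac{\Lambda_1u^2}{2w}\Big)h^2.$$
This is nonnegative when $u^2\le cAw$ and $c$ is small. □

## 3 Algorithm and convergence results

**Algorithm 3.1** Given the data of Problem 1.2 and $x_0\in X$, put $v_n^0=x_n$ and compute
$$\begin{cases}v_n^i=J_{R_i,\lambda_{i,n}}(I-\lambda_{i,n}B_i)v_n^{i-1},\quad1\le i<M,\\ v_n=J_{R_M,\lambda_{M,n}}\big(I-\lambda_{M,n}(B_M+\alpha_nI)\big)v_n^{M-1},\\ y_n=\beta_nx_n+\gamma_nv_n+\sigma_nTv_n,\\ x_{n+1}=\epsilon_n\gamma\big(\delta_nVx_n+(1-\delta_n)Sx_n\big)+(I-\epsilon_n\mu F)y_n.\end{cases}\tag{3.1}$$

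From now on $\tau_n=\epsilon_n\delta_n$, and negligibility refers to this sequence. The basic conditions are as follows.

(D1) Each $\{\lambda_{i,n}\}_n$ lies in a compact subset of $(0,b_i)$. The numbers $\beta_n,\gamma_n,\sigma_n\ge0$ have sum 1, with $\inf\beta_n>0$, $\inf\sigma_n>0$ and $(\gamma_n+\sigma_n)\xi\le\gamma_n$.

(D2) $\epsilon_n,\delta_n\in(0,1)$, both tend to zero, and $\sum\tau_n=\infty$.

(D3) $\alpha_n\ge0$, and $\{\alpha_n\}$ and $\{(\delta_{n+1}-\delta_n)_+\}$ are negligible.

For example, (D3) holds if $\{\alpha_n\}$ is summable and $\{\delta_n\}$ is nonincreasing.

Let $W_n$ be the mapping $x_n\mapsto y_n$ with $\alpha_n$ replaced by zero. The next lemma quantifies an argument of Bruck and Reich [14] for compositions of strongly nonexpansive mappings.

**Lemma 3.1** *Under (D1), $W_n$ is nonexpansive and $\operatorname{Fix}(W_n)=\Omega$. There is $c_1>0$ such that, for all $n$, $z\in\Omega$ and $x\ne z$,*
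$$\|W_nx-z\|\le\|x-z\|\Big(1-c_1\delta_X\Big(\frac{c_1\operatorname{res}(x)}{\|x-z\|}\Big)\Big).\tag{3.2}$$

*Proof* Fix $n$. The mappings $K_i=J_{R_i,\lambda_{i,n}}(I-\lambda_{i,n}B_i)$ and $T_n=(\gamma_nI+\sigma_nT)/(1-\beta_n)$ are nonexpansive and fix $\Omega$ pointwise. So does $W_n=\beta_nI+(1-\beta_n)T_nK_M\cdots K_1$, and it is nonexpansive.

Put $D=\|x-z\|$, $x^0=x$, $x^i=K_ix^{i-1}$ and
$$f^i=(I-\lambda_{i,n}B_i)x^{i-1}-(I-\lambda_{i,n}B_i)z.$$
The vector $f^i$ is a convex combination of $x^{i-1}-z$ and $(I-b_iB_i)x^{i-1}-(I-b_iB_i)z$, with coefficients bounded away from zero. Accretivity of $R_i$ gives $\|x^i-z\|\le\frac12\|f^i+x^i-z\|$. Hence (2.1) yields
$$\begin{aligned}\|x^i-z\|&\le\|f^i\|\le D\big(1-c\,\delta_X(\|x^{i-1}-z-f^i\|/D)\big),\\ \|x^i-z\|&\le D\big(1-\delta_X(\|x^i-z-f^i\|/D)\big),\\ \|W_nx-z\|&\le D\big(1-c\,\delta_X(\|x-T_nx^M\|/D)\big).\end{aligned}$$
Let $\Delta$ be the largest of the $2M+1$ norms that occur inside $\delta_X$. Since $\|W_nx-z\|\le\beta_nD+(1-\beta_n)\|x^i-z\|$ for every $i$, we obtain
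$$\|W_nx-z\|\le D\big(1-c\,\delta_X(\Delta/D)\big).$$

It remains to show that $\operatorname{res}(x)\le C\Delta$. We have $\|x^i-x^{i-1}\|\le2\Delta$, so $\|x-K_ix\|\le4M\Delta$ and
$$\sigma_n\|x-Tx\|\le\|x-T_nx\|\le(2M+1)\Delta.$$
If $y=K_ix$ and $\lambda=\lambda_{i,n}$, then $y=J_{R_i,1}(y+(x-y)/\lambda-B_ix)$. Consequently,
$$\|x-J_{R_i,1}(x-B_ix)\|\le(1+|1-1/\lambda|)\|x-y\|\le C\Delta.$$
This proves (3.2), which in turn gives $\operatorname{Fix}(W_n)\subset\Omega$. □

In particular, Lemma 2.3 applies, and the solution $x^*$ exists and is unique.

**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 3.1 under (D1)-(D3). Suppose that, for some $\theta\ge1$ and $\bar k>0$, (1.2) holds at $x=x_n$ for all large $n$. If $\{\epsilon_n\Psi(\epsilon_n)\}$ is negligible, in particular if*
$$\Psi(\epsilon_n)=o(\delta_n),$$
*then $\{x_n\}$ converges strongly to the solution $x^*$ of Problem 1.2.*

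Recursions for the distance to a fixed point set under Hölder regularity are used in [15, 16]. Comparison with an implicit path is the device of Shioji and Takahashi [17]. We place both the distance and the comparison term in one Lyapunov function, so that no estimate of $\|x_{n+1}-x_n\|$ is needed.

*Proof* Put $w_n=W_nx_n$, $d_n=d(x_n)$ and $P_n=1+\|x_n-x^*\|$. Let $\bar x_n$ be the point of the closed convex set $\Omega$ nearest to $x_n$. All estimates are for large $n$.

Step 1. We find $\ell_n\in(0,1]$ and $c_0>0$ such that $\kappa_n:=c_0\epsilon_n/\ell_n\le1$,
$$d(w_n)\le(1-\kappa_n)d_n+\kappa_n\ell_n,\quad\text{and}\quad u_n:=\alpha_n+\epsilon_n\omega(\ell_n)\text{ is negligible}.\tag{3.3}$$

By (1.2) and (3.2) with $z=\bar x_n$, if $d_n>0$, then
$$d(w_n)\le d_n\Big(1-c_1\delta_X\big(c_1\bar k\min\{1,d_n\}^{\theta-1}\big)\Big).\tag{3.4}$$
If $\theta>1$, choose $K\ge1$ with $c_1\bar kK^{\theta-1}\ge1$. If $\theta=1$, take $K=1$. Put $\ell_n=K\ell(\epsilon_n)$. By (1.3) and (3.4), for small $c_0$ we have $\kappa_n\le1$, and $d(w_n)\le(1-\kappa_n)d_n$ whenever $d_n>\ell_n$. When $d_n\le\ell_n$, the inequality in (3.3) follows from $d(w_n)\le d_n$. Finally, $\omega(\ell_n)\le C\Psi(\epsilon_n)$ by (2.2).

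The remaining steps use only (D1)-(D3) and (3.3).

Step 2. Put $G_n=(1-\delta_n)G+\delta_nU$ and
$$E_n(z)=\|x_n-z\|^2+\chi(d_n).$$
We show that, for each fixed $z\in\Omega$ and with $C$ depending on $z$,
$$E_{n+1}(z)\le(1-2\nu\tau_n)E_n(z)-2\epsilon_n\langle G_nz,J(\bar x_n-z)\rangle+CP_n^2u_n.\tag{3.5}$$

Nonexpansivity gives $\|y_n-w_n\|\le C\alpha_nP_n$, $\|w_n-\bar x_n\|\le d_n$ and $\|w_n-x_n\|\le2d_n$. Since $F,S,V$ are Lipschitzian,
$$x_{n+1}=w_n-\epsilon_nG_nw_n+e_n,\qquad\|e_n\|\le C(\epsilon_nd_n+\alpha_nP_n),\qquad\|G_nw_n\|\le CP_n.\tag{3.6}$$
Also $\chi(\epsilon_n)\le C\epsilon_n\omega(\ell_n)$, because $\epsilon_n\le\ell_n/c_0$. Lemma 2.1 therefore yields
$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-2\epsilon_n\langle G_nw_n,J(w_n-z)\rangle+C\epsilon_nP_nd_n+CP_n^2u_n.$$
The mapping $G_n$ is $\nu\delta_n$-strongly accretive. Moreover, $\|w_n-z\|\le\|x_n-z\|$ and $\|J(w_n-z)-J(\bar x_n-z)\|\le CP_n\omega(d_n)$. Using $d_n\le\omega(d_n)$, we get
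$$\begin{aligned}\|x_{n+1}-z\|^2\le{}&(1-2\nu\tau_n)\|x_n-z\|^2-2\epsilon_n\langle G_nz,J(\bar x_n-z)\rangle\\&+C_1\epsilon_nP_n\omega(d_n)+CP_n^2u_n.\end{aligned}\tag{3.7}$$
If $d_n\ge2C_1P_n\ell_n/c_0$, the term containing $C_1$ is at most $\frac12\kappa_n\chi(d_n)$. Otherwise it is at most $CP_n^2u_n$, by (2.2).

On the other hand, (3.3) and (3.6) give
$$d_{n+1}\le(1-\kappa_n)d_n+\kappa_nCP_n\ell_n+C\alpha_nP_n.$$
The function $\chi$ is convex, increasing, and $(1+2t)$-Lipschitzian on $[0,t]$. Hence
$$\begin{aligned}\chi(d_{n+1})&\le(1-\kappa_n)\chi(d_n)+\kappa_n\chi(CP_n\ell_n)+C\alpha_nP_n^2\\&\le(1-\kappa_n)\chi(d_n)+CP_n^2u_n.\end{aligned}$$
Add this to (3.7). Since $\kappa_n/2\ge c_0\epsilon_n/2\ge2\nu\tau_n$, we obtain (3.5).

Step 3. We show that $\{x_n\}$ is bounded.

Put $\pi_n=-\langle Ux^*,J(\bar x_n-x^*)\rangle$. As $x^*\in\Xi$, we have $\langle Gx^*,J(\bar x_n-x^*)\rangle\ge0$. Thus (3.5) gives
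$$E_{n+1}(x^*)\le(1-2\nu\tau_n)E_n(x^*)+2\tau_n\pi_n+CP_n^2u_n.\tag{3.8}$$
Here $2\pi_n\le4\|Ux^*\|\|x_n-x^*\|\le\nu E_n(x^*)+C$ and $P_n^2\le2(1+E_n(x^*))$. Lemma 2.4 shows that $\{E_n(x^*)\}$ is bounded.

Step 4. We show that $x_n\to x^*$.

Fix $\eta>0$. Since $J$ is uniformly continuous on bounded sets, we can fix $t$ so small that the point $z_t$ of Lemma 2.3 satisfies
$$\langle Ux^*+z_t-x^*,J(\bar x_n-z_t)\rangle\le\eta-\pi_n,\quad\forall n.$$
By (2.3), $-\langle G_nz_t,J(\bar x_n-z_t)\rangle\le t(\eta-\pi_n)+C\delta_n$. So (3.5) yields
$$E_{n+1}(z_t)\le E_n(z_t)+2t\epsilon_n(\eta-\pi_n)+C(\tau_n+u_n).\tag{3.9}$$
Set
$$L_n=E_n(x^*)+\frac{\delta_n}tE_n(z_t)=E_n(x^*)+O(\delta_n).$$
Multiply (3.9) by $\delta_n/t$ and add (3.8). The terms containing $\pi_n$ cancel, leaving
$$L_{n+1}\le(1-2\nu\tau_n)L_n+2\eta\tau_n+C\big(u_n+\delta_n\tau_n+(\delta_{n+1}-\delta_n)_+\big),$$
where $C$ depends on $t$. The last term is negligible. By Lemma 2.4,
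$$\limsup_{n\to\infty}\|x_n-x^*\|^2\le\limsup_{n\to\infty}L_n\le\eta/\nu.$$
Since $\eta$ is arbitrary, the theorem follows. □

**Remark 3.1** Problem 1.1 and the algorithm of [1] are special cases of Problem 1.2 and Algorithm 3.1.

- The equilibrium resolvent $T_r^{(\Theta,\varphi)}$ of [1] is the resolvent of the maximal monotone operator
$$x\mapsto\{u:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle u,y-x\rangle,\ \forall y\in C\},\quad x\in C\cap\operatorname{dom}\varphi.$$
- For the split feasibility problem $x\in C$, $Ax\in Q$, take $B_M=A^*(I-P_Q)A$ and let $R_M$ be the normal cone to $C$.
- If $B_i$ is defined only on the domain of $R_i$, extend $I-b_iB_i$ by Kirszbraun's theorem. This changes neither $\Omega$ nor the iterates of [1].

In Hilbert spaces $\Psi(\epsilon)$ is comparable to $\epsilon^{1/(2\theta-1)}$. Theorem 3.1 dispenses with the last two hypotheses in (1.1), the variation condition in (C1) of [1], and conditions (C3)-(C6), (C8) and (C9) there. If (1.2) is known only on bounded sets, with a constant depending on the set, the theorem still applies to every bounded run.

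**Remark 3.2** For $\theta>1$, the condition $\epsilon_n^{1/(2\theta-1)}=o(\delta_n)$ is stronger than the corresponding condition in (1.1). Theorem 3.2 shows that this exponent cannot be improved under (1.2) alone.

Our proof nevertheless recovers the strong convergence in [1, Theorem 3.1] for every $\theta\ge1$. Under its hypotheses, (D1)-(D3) hold and $\{x_n\}$ is bounded [1, Step 1]. By (3.4),
$$c\min\{d_n,d_n^{2\theta-1}\}\le\|x_n-w_n\|=o(\epsilon_n^2).$$
Thus $d_n\le\epsilon_n^{1/\theta}$ eventually, and (3.3) holds with $\ell_n=\epsilon_n^{1/\theta}$ and $c_0=1$. We leave aside $\theta<1$, for which the hypotheses of [1] force $x_n\in\Omega$ for all large $n$.

The hypotheses of [1] also give $\|x_{n+1}-y_n\|=o(\epsilon_n)$, by part (a) of that theorem. Since $(y_n-x_{n+1})/\epsilon_n\to Gx^*$, they can hold only if $Gx^*=0$. Theorem 3.1 has no such restriction.

### Necessity of the parameter condition

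By a *test problem* we mean an instance of Problem 1.2 with
$$F=I,\quad\mu=\gamma=1,\quad V=0,\quad Sx=x+g,\quad M=1,\quad R_1=0,\quad B_1=I-\Pi,\quad b_1=1,\quad\xi=0,$$
where $\Pi$ and $T$ are nonexpansive, $0\in\Omega$, and $\langle g,Jz\rangle=0$ for all $z\in\Omega$. Then $G\equiv-g$, $U=I$ and $x^*=0$. Furthermore,
$$\operatorname{res}(x)=\|x-Tx\|+\|x-\Pi x\|,\qquad x_{n+1}=\epsilon_n(1-\delta_n)(x_n+g)+(1-\epsilon_n)y_n.$$

Suppose that a run $\{x_n\}$ converges to zero. Let $\{x_n'\}$ be the run with $x_0'=0$, with $\alpha_n$ replaced by zero and the other parameters unchanged. Then
$$\|x_{n+1}-x_{n+1}'\|\le(1-\tau_n)\|x_n-x_n'\|+C\alpha_n,$$
so $x_n'\to0$ by Lemma 2.4. In both necessity proofs below we may therefore assume that $x_0=0$ and $\alpha_n=0$.

**Theorem 3.2** *Let $X=L^p$ have dimension at least three, $1<p<\infty$, and let $\theta\ge1$. Put*
$$a=\begin{cases}\dfrac{p-1}{2\theta-1},&p\le2,\\[2mm]\dfrac1{1+p(\theta-1)},&p\ge2.\end{cases}$$

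(a) *Under (D1)-(D3), if $\{\epsilon_n^{1+a}\}$ is negligible, then Algorithm 3.1 converges strongly to $x^*$ for every $\theta$-regular problem in $X$.*

(b) *There is a single $\theta$-regular test problem in $X$ with the following property. If (D1)-(D3) hold, $\{\epsilon_n\}$ is nonincreasing, and some run converges strongly to $x^*$, then $\{\epsilon_n^{1+a}\}$ is negligible.*

*In particular, for $\epsilon_n=(n+2)^{-u}$ and $\delta_n=(n+2)^{-v}$, with $u,v>0$ and $u+v\le1$, convergence on all $\theta$-regular problems holds if and only if $v<au$.*

*Proof* Let $q=\min\{p,2\}$, $r=\max\{p,2\}$ and $\zeta=1+r(\theta-1)$, so that $a=(q-1)/\zeta$. Proposition 2.1(d) gives $\Psi(\epsilon)\le C\epsilon^a$, and (a) follows from Theorem 3.1. We prove (b) in three steps.

Step 1. We construct the problem.

The span $Z$ of three disjointly supported unit vectors is isometric to $\ell_p^3$ and is the range of a linear projection of norm one. Give $Z$ the coordinates of (2.4). Define $\Pi$ by projecting onto $Z$, truncating $s$ and $h$ to $[0,1]$, and replacing $k$ by zero. This is a nonexpansive retraction onto $[0,1]^2\times\{0\}$. On this square put
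$$T_0(s,h,0)=\Big(s+\eta h^{\zeta+q-1}(1-s),\ h-\frac{h^\zeta}{2\zeta},\ \eta h^\theta\Big).$$
For $h>0$, the derivative of $T_0$ is the average of the two linear maps in Lemma 2.6, with
$$A=\tfrac12h^{\zeta-1},\quad m=2\eta\theta h^{\theta-1},\quad w=2\eta h^{\zeta+q-1},\quad u=2\eta(\zeta+q-1)h^{\zeta+q-2}(1-s).$$
We have $r(\theta-1)=\zeta-1$ and $q(\zeta+q-2)=\zeta-1+(q-1)(\zeta+q-1)$. Therefore $m^r\le C\eta^rA$ and $u^q\le C\eta Aw^{q-1}$. Fix $\eta>0$ so small that Lemma 2.6 applies. Then $T_0$ is nonexpansive.

Take $T=T_0\Pi$ and $g=(0,1,0)$. Then $\Omega=[0,1]\times\{0\}\times\{0\}$. Since the norm is even in $h$, we have $\langle g,Jz\rangle=0$ on $\Omega$.

Step 2. We verify (1.2).

If $\Pi x=(s,h,0)$, then $\eta h^\theta\le\|Tx-\Pi x\|\le\operatorname{res}(x)$. Hence
$$d(x)\le\|x-\Pi x\|+h\le\operatorname{res}(x)+C\operatorname{res}(x)^{1/\theta},$$
which implies (1.2).

Step 3. We analyze a convergent run.

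Let $x_n=(s_n,h_n,k_n)\to0$, with $x_0=0$ and $\alpha_n=0$. By induction, $s_n\ge0$, and $h_n>0$ for $n\ge1$. Choose $n_0\ge1$ such that $s_n,h_n\le\frac12$ and $\epsilon_n,\delta_n\le\frac14$ for $n\ge n_0$. For these $n$,
$$\begin{aligned}h_{n+1}&=(1-\tau_n)h_n+\epsilon_n(1-\delta_n)-(1-\epsilon_n)\sigma_n\frac{h_n^\zeta}{2\zeta}\ \ge\ h_n-\frac{h_n^\zeta}{2\zeta}+\frac{\epsilon_n}2,\\ s_{n+1}&=(1-\tau_n)s_n+(1-\epsilon_n)\sigma_n\eta h_n^{\zeta+q-1}(1-s_n).\end{aligned}$$
Choose $c_2\in(0,1]$ with $h_{n_0}\ge c_2\epsilon_{n_0}^{1/\zeta}$. The function $h-h^\zeta/(2\zeta)$ increases on $[0,1]$, and $\{\epsilon_n\}$ is nonincreasing. By induction, $h_n\ge c_2\epsilon_n^{1/\zeta}$ for all $n\ge n_0$.

It follows that $c\epsilon_n^{1+a}\le s_{n+1}-s_n+\tau_ns_n$. Summing, we get
$$c\sum_{j=l}^n\epsilon_j^{1+a}\le\Big(\sup_{j\ge l}s_j\Big)\Big(1+\sum_{j=l}^n\tau_j\Big),\quad n\ge l\ge n_0.$$
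Since $s_j\to0$, this proves (b).

For the power weights, $\epsilon_n^{1+a}=o(\tau_n)$ if $v<au$. If $v\ge au$, then $\epsilon_n^{1+a}\ge\tau_n$, so the sequence is not negligible. □

The next result makes no power-type assumption on either modulus.

**Theorem 3.3** *Let $\theta\ge1$, and let $\Psi$ be defined by (1.3) for $X$. Fix parameters satisfying (D1)-(D3) with $M=1$, $b_1=1$ and $\xi=0$. Suppose that $\{\epsilon_n\}$ and $\{\delta_n\}$ are nonincreasing and that*
$$\inf_n\frac{\epsilon_{2n}}{\epsilon_n}>0,\qquad\liminf_{n\to\infty}n\tau_n>0.$$
*If $\{\Psi(\epsilon_n)/\delta_n\}$ is unbounded, then there is a $\theta$-regular test problem in a closed subspace of $\ell_2(X)$ for which no run of Algorithm 3.1 with these parameters converges strongly to $x^*$.*

*Proof*

Step 1. For $t\in(0,\frac12]$, we construct a three-dimensional block.

Take $e,v,e',v'$ from Lemma 2.5 with $b=t^{\theta-1}$. Put $A=\delta_X(b)\le\frac14$ and $m=b/64$. Let $Z$ be $\mathbb R^3$ with the norm
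$$\|(s,h,k)\|^2=\|se+hv\|^2+\|he'+kv'\|^2.$$
This is isometric to a subspace of $X\oplus_2X$. The orthogonality relations in Lemma 2.5 give
$$|s|\le\|(s,h,0)\|\le\|(s,h,k)\|,\qquad|k|\le2\|(s,h,k)\|.$$
They also give $\|se+(1-A)hv\|\le\|se+hv\|$. Since $(1-A)\|e'+mv'\|\le1$, the linear map
$$L(s,h,0)=\big(s,(1-A)h,(1-A)mh\big)$$
is nonexpansive on the plane $E=\{k=0\}$.

Every closed half-plane of $E$ is a nonexpansive retract of $E$. Indeed, use the identity on the half-plane, and outside it use an affine projection onto the boundary line whose linear part has norm one. The resulting map is continuous and piecewise affine, with linear parts of norm one.

Define $\Pi$ by replacing $k$ by zero, retracting onto $\{s\ge0\}$, and then truncating $h$ to $[0,4t]$. The truncation is nonexpansive because $(s,h,0)\mapsto(s,0,0)$ has norm one. Thus $\Pi$ is a nonexpansive retraction onto $[0,\infty)\times[0,4t]\times\{0\}$.

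Next let $\phi(h)=\|(1,h,0)\|$. The norm-one projection of $E$ onto the span of $(1,t,0)$ sends $(0,1,0)$ to $\varpi(1,t,0)$, where $\varpi=\phi'(t)/\phi(t)$. The function $\phi$ is convex and $\sqrt2$-Lipschitzian, with $\phi(0)=1$ and $\phi(t)\ge1+c\rho_X(t)$. Therefore
$$c\rho_X(t)/t\le\varpi\le\sqrt2.\tag{3.10}$$
The retraction onto $\{h\le t(s+1)\}$ is
$$Q(s,h,0)=(s,h,0)+D\,(\varpi,\varpi t-1,0),\qquad D=(h-t(s+1))_+.$$
Put $T=\frac12\big(L+(1-A)I+AQ\big)\Pi$. This mapping is nonexpansive. If $\Pi x=(s,h,0)$, then $0\le D\le h$ and
$$Tx=\Big(s+\tfrac12A\varpi D,\ \ h-\tfrac12Ah-\tfrac12A(1-\varpi t)D,\ \ \tfrac12(1-A)mh\Big).\tag{3.11}$$
The common fixed points of $T$ and $\Pi$ are the points $(s,0,0)$ with $s\ge0$. Comparing third coordinates, we obtain, with $C$ independent of $t$,
$$h\le\min\{4t,\ Ct^{1-\theta}\|Tx-\Pi x\|\}.\tag{3.12}$$

Step 2. We assemble the blocks.

Let $t_1\le\frac12$ and $t_{j+1}\le t_j/2$; these numbers are chosen in Step 3. The $\ell_2$-sum $Y$ of the corresponding blocks is isometric to a closed subspace of $\ell_2(X)$. Let $\Pi$ and $T$ act blockwise. They are nonexpansive self-mappings of $Y$, since they fix zero in each block. Let the $j$th block of $g$ be $(0,2^{-j},0)$. The duality mapping of $Y$ acts blockwise and $\phi'(0)=0$, so this is a test problem.

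Write $(s_j,h_j,0)$ for the blocks of $\Pi x$. Then
$$d(x)\le\operatorname{res}(x)+\Big(2\sum_jh_j^2\Big)^{1/2}.$$
If $\theta=1$, (3.12) bounds the last term by $C\operatorname{res}(x)$. If $\theta>1$, use $h_j\le4t_j$ when $t_j\le\operatorname{res}(x)^{1/\theta}$, and $h_j\le Ct_j^{1-\theta}\operatorname{res}(x)$ otherwise. Both sums are dominated by geometric series, so $\sum_jh_j\le C\operatorname{res}(x)^{1/\theta}$. In either case the problem is $\theta$-regular.

Step 3. We choose the scales.

Let $x_0=0$ and $\alpha_n=0$. The blocks evolve independently. Fix $j$, and for a large integer $N\ge j$ put
$$t=t_j=\ell(2^{-j-5}\epsilon_{3N}),\qquad\text{so that}\quad At=2^{-j-5}\epsilon_{3N}.$$
For large $N$, the size restrictions of Step 2 hold, $\epsilon_N\le\frac12$ and $\delta_N\le2^{-j-4}$.

Now denote the $j$th block of $x_n$ by $(s_n,h_n,k_n)$, and put $\bar h_n=\min\{h_n,4t\}$. By induction, $s_n,h_n\ge0$. In this block $\Pi v_n=\Pi x_n=(s_n,\bar h_n,0)$. By (3.11), the second coordinate of $y_n$ is at least $(1-A)\bar h_n$. Hence, for $N\le n<3N$,
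$$h_{n+1}\ge(1-\tau_n-A)\bar h_n+2^{-j}\epsilon_n(1-\delta_n)\ge\bar h_n+2^{-j-2}\epsilon_{3N}.$$
Our hypotheses imply $N\epsilon_{3N}\to\infty$. So, for large $N$, we have $\bar h_n=4t$ throughout $2N\le n\le3N$.

The first coordinate satisfies
$$s_{n+1}=(1-\tau_n)s_n+\tfrac12(1-\epsilon_n)\sigma_nA\varpi\big(\bar h_n-t(s_n+1)\big)_+.$$
Suppose that $s_n\le1$ for all $2N\le n\le3N$. Use (3.10), the identity $\rho_X(t)/t=\Psi(At)$, the bound $\epsilon_{3N}\ge c\epsilon_N$, and $\Psi(\lambda\epsilon)\le C\lambda\Psi(\epsilon)$. For $2N\le n<3N$ they give
$$s_{n+1}-s_n\ge cAt\varpi-\tau_N\ge c_j'\epsilon_N\Psi(\epsilon_N)-\tau_N,$$
where $c_j'>0$ does not depend on $N$. Therefore
$$s_{3N}\ge N\tau_N\Big(c_j'\frac{\Psi(\epsilon_N)}{\delta_N}-1\Big).$$
There are arbitrarily large $N$ for which the right-hand side exceeds 1. Fix such an $N$. The supposition is then false, so $\|x_n\|\ge s_n>1$ for some $n\ge j$.

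Making this choice successively for $j=1,2,\dots$, we obtain $\limsup\|x_n\|\ge1$, whereas $x^*=0$. □

**Corollary 3.1** *Fix $\theta>1$. The following statements are equivalent.*

(a) *For every $\theta$-regular problem in every closed subspace of $\ell_2(X)$, Algorithm 3.1 converges strongly to $x^*$ whenever (D1)-(D3) hold and $\epsilon_n^{1/(2\theta-1)}=o(\delta_n)$.*

(b) *$X$ is 2-uniformly smooth and 2-uniformly convex, that is, $\rho_X(t)\le Ct^2$ and $\delta_X(t)\ge ct^2$.*

*In this case $X$ is isomorphic to a Hilbert space.*

*Proof* Put $a=1/(2\theta-1)$. Statement (b) implies (a) by Proposition 2.1(c) and Theorem 3.1.

Assume (a), and set
$$\epsilon_n=(n+2)^{-1/2},\qquad K_n=\max_{j\le n}\frac{\Psi(\epsilon_j)}{\epsilon_j^a},\qquad\delta_n=\epsilon_n^a\sqrt{K_n}.$$
Since $\Psi$ is nondecreasing,
$$\epsilon_{n+1}^aK_{n+1}=\max\{\epsilon_{n+1}^aK_n,\Psi(\epsilon_{n+1})\}\le\epsilon_n^aK_n.$$
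Thus $\delta_n$ decreases to zero, and $\delta_0^2=\epsilon_0^a\Psi(\epsilon_0)<1$. Also $\liminf n\tau_n>0$, because $a\le1$. If $K_n\to\infty$, then $\epsilon_n^a=o(\delta_n)$, while $\Psi(\epsilon_n)/\delta_n=\sqrt{K_n}$ for infinitely many $n$. By Theorem 3.3, this contradicts (a).

Hence $\{K_n\}$ is bounded, and monotonicity gives $\Psi(\epsilon)\le C\epsilon^a$ for all small $\epsilon$. By Proposition 2.1(a), (b), for small $t$,
$$ct\le\frac{\rho_X(t)}t\le C\big(t\,\delta_X(t^{\theta-1})\big)^{1/(2\theta-1)}\le Ct.$$
So $\rho_X(t)\le Ct^2$ and $\delta_X(t^{\theta-1})\ge ct^{2(\theta-1)}$. As $\theta>1$, this proves (b).

Finally, (b) implies that $X$ has type 2 and cotype 2 [9, Section 1.e]. By Kwapień's theorem [18], such a space is isomorphic to a Hilbert space. □

**Remark 3.3** By Proposition 2.1(c) and Theorem 3.1, the condition $\Psi(\epsilon_n)=o(\delta_n)$, with $\Psi$ computed for $X$, is sufficient in every closed subspace of $\ell_2(X)$. For the weights in Theorem 3.3, the threshold for this class of spaces is therefore determined up to the difference between $o(\delta_n)$ and $O(\delta_n)$. For general $X$ we do not settle that borderline case, and we do not claim that the counterexample can be placed in $X$ itself. Theorem 3.2 does both for $L^p$ of dimension at least three.

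## References

1. Ceng, L-C, Pang, C-T, Wen, C-F: Multi-step extragradient method with regularization for triple hierarchical variational inequalities with variational inclusion and split feasibility constraints. J. Inequal. Appl. **2014**, 492 (2014)
2. Aoyama, K, Iiduka, H, Takahashi, W: Weak convergence of an iterative sequence for accretive operators in Banach spaces. Fixed Point Theory Appl. **2006**, Article ID 35390 (2006)
3. Kong, Z-R, Ceng, L-C, Ansari, QH, Pang, C-T: Multistep hybrid extragradient method for triple hierarchical variational inequalities. Abstr. Appl. Anal. **2013**, Article ID 718624 (2013)
4. Moudafi, A, Maingé, P-E: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. **2006**, Article ID 95453 (2006)
5. Marino, G, Xu, H-K: Explicit hierarchical fixed point approach to variational inequalities. J. Optim. Theory Appl. **149**, 61-78 (2011)
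6. Shafiei, A, Kungurtsev, V, Marecek, J: Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407, corrected version
7. Cortild, D, Marschner, M, Staudigl, M: Regularization methods for solving hierarchical variational inequalities with complexity guarantees. arXiv:2512.20772
8. Boţ, RI, Chenchene, E, Csetnek, ER, Hulett, DA: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
9. Lindenstrauss, J, Tzafriri, L: Classical Banach Spaces II. Springer, Berlin (1979)
10. Figiel, T: On the moduli of convexity and smoothness. Stud. Math. **56**, 121-155 (1976)
11. Goebel, K, Kirk, WA: Topics in Metric Fixed Point Theory. Cambridge University Press, Cambridge (1990)
12. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
13. Xu, H-K: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
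14. Bruck, RE, Reich, S: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houst. J. Math. **3**, 459-470 (1977)
15. Borwein, JM, Li, G, Tam, MK: Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823
16. Barros, P, Guigues, V, Behling, R, Santos, L-R: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451
17. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641-3645 (1997)
18. Kwapień, S: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Stud. Math. **44**, 583-595 (1972)
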